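# Approximation schemes for the tradeoff between Polsby-Popper compactness and minority representation under bounded population density

Claude

*Autonomous unpublished manuscript*

How much compactness must a districting plan give up to gain majority-minority districts? We show that this tradeoff is determined, up to a small error, by independent local problems. Consider a polygonal state of bounded distortion with k districts, whose peak population density is at most ρ times its average. We divide it into random zones that hold O(log ρ) districts each. For any plan, all but εk of its compact districts lie inside zones, in expectation. Conversely, local plans chosen separately in the zones extend to a contiguous, population-balanced plan whenever they pass one counting test. The logarithm is necessary for rectangular zones.

This gives two polynomial-time schemes that approximate the Pareto frontier between the average Polsby-Popper score and the share of compact majority-minority districts to within an additive ε, for any k. The first applies to maps with boundedly many geographic units per district and polynomially bounded ρ. It competes with all plans built from whole units and meets the population and majority requirements exactly, but it may split units. The second applies to a square state with bounded ρ. It competes with all polygonal plans, with a slack of ε in the district requirements. If the state has no large underpopulated areas, both schemes extend to the inverse Polsby-Popper and Schwartzberg scores, against plans whose districts are all compact.

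## 1. Introduction

The compactness of a district with area A and perimeter P is usually reported as

$$\text{(Polsby-Popper score)}\qquad \mathrm{PP}=\frac{4\pi A}{P^2}.$$

Compactness competes with other goals. The best-known conflict comes from *Thornburg v. Gingles* (1986), which asked whether a minority group could form a majority in reasonably compact districts. One would like to know, for each m, how compact a plan with m such districts can be.

Belotti et al. (2025) gave mixed-integer second-order cone programs (MISOCPs) for this score and its variants, and solved county-level instances with up to four districts. For legislatures with a hundred districts, they proposed a heuristic that carves out majority-minority districts, completes the plan, and then cleans it up. They closed by asking for the fundamental tradeoffs between compactness and other criteria, observing that existing estimates of the Pareto frontier carry no guarantee.

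Their heuristic shows where the difficulty lies. Carving good districts is a local task, but it leaves scraps of land that may not form districts at all. Also, a good score does not make a district local, since a large rural district can send a thin arm into a city at little cost. We show that both obstacles can be overcome.

### 1.1. Our Contributions

Call a district *τ-compact* if its score is at least τ. Let ρ bound the ratio of peak to average population density. Our constants depend on how far the outline of the state is from a square (Section 2.3).

1. *Locality (Theorems 1 and 2).* With an expected loss of εk compact districts, the statewide problem reduces to independent problems with $O(\tau^{-1}\varepsilon^{-4}\log 2\rho)$ districts each. One pair of linear inequalities links them. This holds even under exact population equality and with uninhabited land. For rectangular zones, the dependence on ρ is optimal.
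2. *Inverse scores (Theorem 3).* If the state has no large underpopulated areas, a second decomposition applies to plans whose districts are all τ-compact. Every district added during completion then has a score bounded below independently of ε and k.
3. *Approximation schemes (Theorems 4 and 5).* For fixed ε, the frontier can be approximated in polynomial time in two settings. In one, the map has boundedly many units per district, ρ is polynomially bounded, and the output may split units. In the other, the state is a square, ρ is bounded, and the district requirements are relaxed by ε.
4. *Structure under exact population equality (Corollaries 1 and 2).* The frontier is nearly concave once k is large compared with log ρ. Under the assumptions of item 2, a plan that is far from optimal can be improved by redrawing a bounded number of districts.

To our knowledge, these are the first approximation guarantees for this frontier with an unbounded number of districts. The constants are large, and we do not claim that the schemes are practical as stated.

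### 1.2. Outline

Section 2 reviews earlier work and fixes notation. Section 3 proves the locality theorem. Section 4 treats the inverse Polsby-Popper and Schwartzberg scores. Section 5 derives the approximation schemes, and Section 6 concludes.

## 2. Background and Literature Review

### 2.1. Optimizing Compactness and Representation

Haunert et al. (2026) study a single region of maximum Polsby-Popper score, without population constraints. They prove weak NP-hardness and give a pseudopolynomial algorithm, as well as an approximation scheme for polynomially bounded area ratios. For cut-based compactness, Cohen-Addad et al. (2020) study exact tractability, and Hettle et al. (2021) give guarantees on grids.

Schutzman (2020), Swamy et al. (2023), and McCartan (2023) estimate Pareto frontiers computationally. Alexeev and Mixon (2024) show that compact majority-minority districts are rare in a random model.

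The closest algorithmic result is due to Chen et al. (2026). They give an approximation scheme for packing districts of bounded hop radius in planar graphs, under slightly relaxed composition requirements. Their districts need not cover the state.

### 2.2. Geometric Techniques

We bound the number of districts cut by a grid using the shifting method of Hochbaum and Maass (1985), in the quadtree form of Arora (1998) and Chan (2003). Har-Peled and Quanrud (2015) give related separator and local search results for low-density objects. Those results do not produce balanced partitions. Moreover, τ-compact districts need not have low density in their sense, as the example in Theorem 2 shows.

It is known in parallel computing that intervals of the Hilbert curve have small perimeter (Hungershöfer and Wierum 2002). Thin corridors are a familiar way to keep polygonal districts connected; see Akitaya et al. (2023). The idea of carving districts while keeping the remainder connected, and completing the plan afterwards, is taken from Belotti et al. (2025). What we add are completion theorems that keep population balance and contiguity exact while controlling the scores, and their consequences for the frontier.

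### 2.3. Terminology and Notation

A *region* is a bounded, connected, open polygonal set that equals the interior of its closure. Unions, differences, and partitions of regions are taken up to boundaries. Two regions are *adjacent* if they share a boundary segment, so contact at a point does not give contiguity. A *hole* is a bounded component of the complement. The diameter of a region is at most half its perimeter.

The state Ω is a simple polygon, scaled to have area k. It comes with a *chart*, which is a piecewise linear K-bi-Lipschitz homeomorphism onto the square $[0,\sqrt k]^2$. Every simple polygon has a chart for some *distortion* K. We carry out all constructions in the chart. This changes lengths, areas, densities, and scores by factors that depend only on K. The positive constants c and C, and those hidden by O(·), depend only on K and may change from line to line. The scores being optimized are always the true ones.

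Population is a measure μ with μ(Ω) = k and density at most ρ, so the ideal district population is 1. A *district* is a region with population in [L, U], where 3/4 ≤ L ≤ 1 ≤ U ≤ 5/4. Sections 3 and 4 use only 1/2 ≤ L ≤ 1 ≤ U ≤ 2, so they also apply to relaxed bounds. A *plan* is a partition of Ω into k districts. It is τ-compact if all its districts are. Throughout, 0 < ε ≤ 1/4 and 0 < τ ≤ 1.

The *margin* ν(D) is the minority voting age population of D minus half its total voting age population. Its density is at most ρ in absolute value. A district is *majority-minority* if ν(D) > 0. For a plan $\mathcal X$, let $\mathrm{PP}(\mathcal X)$ be its average score, and let $m(\mathcal X)$ be its number of τ-compact majority-minority districts. The inverse Polsby-Popper score of D is $\mathrm{PP}(D)^{-1}$, and its Schwartzberg score is $\mathrm{PP}(D)^{-1/2}$.

A family of k′ disjoint districts with total population M is *balanced* if

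$$L(k-k')\le k-M\le U(k-k'). \tag{1}$$

Every subfamily of a plan is balanced. If L = U = 1, every family is balanced.

## 3. The Locality Theorem

A *zone* is an axis-parallel rectangle in the chart. Its *inner sides* are the closed sides that do not lie on the state border. A *local plan* is a possibly empty family of disjoint districts in the zone, such that their closures avoid the inner sides and the rest of the zone is connected. Some zones will be *reserved*, and their only local plan is the empty one.

**Theorem 1.** *There is a number $t=O(\tau^{-1}\varepsilon^{-4}\log 2\rho)$ with the following property. If k > t, one can construct from μ alone a random partition of the state into zones of population at most t, some of them reserved, such that:*

*(a) Every plan $\mathcal X$ contains a local plan for each zone, such that the expected number of τ-compact districts of $\mathcal X$ belonging to none of these local plans is at most εk.*

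*(b) Any choice of one local plan per zone whose union is balanced extends to a plan. If all chosen districts are τ-compact, then every added district has score at least $c/t^4$.*

When k ≤ t, the whole state is already a problem of the stated size. We prove the theorem in Sections 3.1–3.4.

### 3.1. Dividing a Region

Our first lemma divides a region into connected parts of prescribed populations. Its perimeter bound depends on neither the population distribution nor the number of parts.

**Lemma 1.** *Let Z be a region with perimeter P, diameter d, and g holes. Let $e_1\subset\dots\subset e_j$ be segments of one edge of Z, each in the relative interior of the next, and put $e_0=\emptyset$. Let $p_1,\dots,p_j>0$ sum to μ(Z). Then Z can be partitioned into regions $Z_1,\dots,Z_j$ with populations $p_1,\dots,p_j$ and perimeters at most 3(P + 2gd).*

*For i < j, the boundary of $Z_i$ meets ∂Z exactly in the closure of $e_i\setminus e_{i-1}$, and $Z_j$ borders the rest of ∂Z. If j ≥ 2, then $Z_1$ is a simple polygon.*

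*Proof.* Triangulate Z using its vertices and the endpoints of $e_j$. The region is homotopy equivalent to the dual graph, so a spanning tree of that graph omits exactly g diagonals. Cutting along them leaves a simply connected polygon $V_j$ whose boundary walk has length at most P + 2gd.

We construct simple polygons $V_{j-1}\supset\dots\supset V_1$ such that $V_i$ has $e_i$ as an edge and has population $p_1+\dots+p_i$. Given $V_{i+1}$, pull its boundary slightly inward everywhere except along $e_i$. This gives a simple polygon whose closure meets $\partial V_{i+1}$ only in $e_i$. For a small enough pull, its population still exceeds the target, and its perimeter has grown as little as we please.

Triangulate this polygon, and root the dual tree at the triangle on $e_i$. Remove the triangles one at a time, leaves first. Remove each one gradually, by moving a line parallel to its base from its tip to its base. Here the base is the diagonal shared with the parent, or $e_i$ for the root. The polygon stays simple and keeps the edge $e_i$. By the triangle inequality, its perimeter never increases. Its population falls continuously to zero, so we can stop at the target. This defines $V_i$.

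Set $Z_1=V_1$, $Z_i=V_i\setminus V_{i-1}$ for 1 < i < j, and $Z_j=Z\setminus V_{j-1}$. Each difference removes a disk that meets the boundary in one segment, so it is connected. Its perimeter is at most the sum of two perimeters, each at most P + 2gd plus an arbitrarily small amount. □

### 3.2. Constructing the Zones

Set

$$\eta=\varepsilon/108,\qquad r=\lceil 36/\varepsilon\rceil,\qquad u=\lceil C_0\tau^{-1}\varepsilon^{-3}\log 2\rho\rceil,\qquad t=3ru,$$

where $C_0$ is a sufficiently large constant.

Choose α and β independently and uniformly from [1/3, 2/3]. Split the chart into four rectangles at the point $(\alpha\sqrt k,\beta\sqrt k)$. From then on, split each rectangle at its center. We call all these rectangles *boxes*, and call the two closed segments that split a box its *cross*. A box of depth i has sides between $\frac23s_i$ and $\frac43s_i$, where $s_i=2^{-i}\sqrt k$.

Starting from the chart, split a box whenever its population exceeds u. The leaves of the resulting tree are the zones. The tree has

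$$O\big((k/u)\log 2\rho\big)\ \text{ internal boxes.} \tag{2}$$

Indeed, the depths with $s_i^2\ge u$ contain O(k/u) boxes in total. An internal box has area at least cu/ρ, so only O(log 2ρ) further depths contain internal boxes. Each depth contains at most k/u of them.

Call the boxes at the depth of the deepest zone *pixels*, and list them in Hilbert order. We use two properties of this order: consecutive pixels share a side, and the pixels of any box are consecutive. The zones inherit the order, and consecutive zones are adjacent.

Group consecutive zones greedily into *runs* of population between u and 3u. There are more than r runs because k > t. Group consecutive runs into *batches* of between r and 2r − 1 runs. In each batch, reserve the first run and the run of largest area among the others. There are at most k/(ru) batches, so

$$\text{the reserved zones have total population at most } 6k/r. \tag{3}$$

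### 3.3. Carving: Proof of Theorem 1(a)

Let Γ be the union of the crosses of all boxes in the tree, including the leaves. It contains every inner side of every zone. In each unreserved zone Q, keep the districts of $\mathcal X$ that lie in Q and whose closures avoid Γ.

*The kept districts form a local plan.* Let Z be the rest of Q. The cross of Q meets all four sides of Q. Hence a thin neighborhood N in Q of the cross and the inner sides is connected, and it lies in Z.

Any component of Z meets a district D that was not kept, so it contains a component D′ of D ∩ Q. If D′ = D, then its closure meets Γ, because D was not kept. Otherwise its closure meets an inner side of Q, because D is connected. In both cases D′ meets N. Therefore Z is connected.

*Few compact districts are lost.* A τ-compact district D of diameter d has area at least cτd². So at most $C/(\tau\eta^2)$ such districts have $d>\eta s_1$. Every other one has a level i ≥ 1 defined by $\eta s_i/2<d\le\eta s_i$. Call D *unlucky* if its closure meets the cross of any box of depth at most i, whether or not that box is in the tree.

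We claim that D is unlucky with probability at most 36η. Measure distances from the left border in units of $s_i$. The relevant vertical lines on or to the left of the first split have coordinates nα, for positive integers n. The projection of D lies in a fixed interval [y, y + η] with y ≥ 0.

If nα lies in this interval, then y + η ≥ 1/3, so y ≥ η and 3y/2 ≤ n ≤ 6y. Each such n has probability at most 3η/n. The sum of 1/n over this range is less than 3, so the total is at most 9η. Applying the same argument from the other three borders proves the claim.

Suppose that D is not unlucky but its closure meets Γ. Then it meets the cross of a tree box of depth greater than i. The depth-i ancestor of that box is internal, and it contains D. By area, one box of depth i contains at most $C/(\tau\eta^2)$ τ-compact districts of level i.

Finally, a lost district whose closure avoids Γ lies in a reserved zone. By (2) and (3), the expected number of lost τ-compact districts is at most

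$$36\eta k+\frac{Ck\log 2\rho}{u\tau\eta^2}+\frac{12k}{r}\le\varepsilon k.\qquad\square$$

### 3.4. Completing: Proof of Theorem 1(b)

Call the land outside the chosen districts *free*. It has positive population, because it contains the reserved runs. By (1), k − k′ is positive and p = (k − M)/(k − k′) lies in [L, U]. We divide the free land into districts of population exactly p.

*Step 1: cutting the Hilbert order.* Sweep each pixel with a line parallel to the side shared with its predecessor. The swept part is adjacent to the predecessor, and the unswept part is adjacent to the successor. The free population swept so far grows continuously, and it grows by at least u ≥ p across a reserved run.

So in the first run of each batch after the first, we can cut at a moment when the swept free population is a multiple of p. Call the land between consecutive cuts, or between a cut and an end of the order, a *cell*. A cell has population at most 2t. Its free population is jp for an integer j with 1 ≤ j ≤ 4t.

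Fix a cell of area A, and let Z be its free land. The free land of each zone is connected and borders all the inner sides of that zone. Consecutive zones are adjacent, and the two end pieces of the cell are connected and entirely free. Hence Z is connected. Lemma 1 now divides Z into j districts, which proves the first assertion. To bound the scores, we must also give each district some area.

*Step 2: geometry of the cell.* A set of consecutive pixels is a union of maximal boxes, with at most six of each depth. Summing a geometric series shows that its perimeter is at most a constant times the side of its largest box. That box therefore has a constant fraction of the area. Adding two partial pixels changes only the constants. In particular, the cell has perimeter and diameter $O(\sqrt A)$.

The cell consists of at most 2r pieces: the runs of one batch other than the first, and the end pieces. A piece of largest area can be taken to be reserved, and it has area at least A/(2r). If it contains a pixel, it contains a box of comparable area. If not, it lies within two pixels, and we use instead a pixel of the reserved run that the cell contains.

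Either way, Z contains a box of area at least cA/r and population at most 3u. Place 6u + 1 disjoint squares of area at least cA/t in the interior of this box. One of them, S, has population less than 1/2.

*Step 3: sharing the square.* The cell contains at most 4t chosen districts. They are τ-compact and t ≥ 1/τ, so by the Cauchy-Schwarz inequality their total perimeter is $O(\sqrt{tA/\tau})=O(t\sqrt A)$.

The region Z ∖ S has O(t) holes. Indeed, its complement is the union of O(t) connected sets: the closures of these districts, of S, of the land before the cell, of the land after the cell, and of the exterior of the state.

Let $e_j$ be a side of S, and let $e_i$ be the concentric segment with i/j of its length. Let $S_i$ be the part of S that projects onto $e_i\setminus e_{i-1}$. Apply Lemma 1 to Z ∖ S with populations $p_i=p-\mu(S_i)>0$.

Each $Z_i\cup S_i$ is connected and has population p. Its perimeter is $O(t\sqrt A)$, and its area is at least $cA/t^2$. Its score is therefore at least $c/t^4$. □

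### 3.5. The Logarithm Is Necessary

Smaller zones fail even if they are chosen with full knowledge of the instance, and even if their districts are drawn afresh.

**Theorem 2.** *For every k, there is a square state with L = U = 1 and $\rho=16^k$ that has a (1/3)-compact plan with k majority-minority districts. However, no family of disjoint zones of population at most $\frac1{10}\log_{16}\rho$ holds more than k/2 disjoint majority-minority districts, each inside one zone.*

*Proof.* Before rescaling, the state is $(0,4^k)^2$. The city $(0,1)^2$ has population 0.6k, of which one quarter is minority. For i = 1, …, k, the town $(4^i-1,4^i)^2$ has population 0.4, all minority. Each of these populations is spread uniformly, everyone is of voting age, and the remaining land is empty. The ratio of peak to average density is at most $16^k$.

Let $R_0=\emptyset$, $R_i=(0,4^i)\times(1-i/k,\,4^i)$, and $D_i=R_i\setminus R_{i-1}$. The region $D_i$ contains town i and a strip holding 1/k of the city. Its population is 1, of which 0.55 is minority. Its perimeter is at most $5\cdot4^i$ and its area is at least $\frac{11}{16}16^i$, so its score exceeds 1/3.

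A zone that meets both the city and a town contains the point (2, 2). So at most one zone does, and it holds at most k/10 districts. A majority-minority district in any other zone draws all its population from towns, and there are at most 0.4k such districts. □

### 3.6. The Frontier Is Nearly Concave

Weighted sums of criteria can find only the points on the concave envelope of a Pareto frontier. With many districts, the envelope is close to the frontier itself.

**Corollary 1.** *Let L = U = 1, ε ≤ τ, and $k>C\varepsilon^{-5}\log2\rho$. For any plans $\mathcal X,\mathcal Y$ and any θ ∈ [0, 1], there is a plan $\mathcal Z$ with*

$$\mathrm{PP}(\mathcal Z)\ge\theta\,\mathrm{PP}(\mathcal X)+(1-\theta)\,\mathrm{PP}(\mathcal Y)-\varepsilon,\qquad m(\mathcal Z)\ge\theta\, m(\mathcal X)+(1-\theta)\,m(\mathcal Y)-\varepsilon k.$$

*Proof.* We use the Shapley-Folkman rounding argument (Starr 1969). Apply Theorem 1 with both parameters equal to ε/4. Fix an outcome in which the two plans together lose at most εk/2 districts of score at least ε/4. Districts of lower score contribute at most εk/4 to a plan's total score, and nothing to m.

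Give zone Q a weight $\theta_Q\in[0,1]$ on its local plan from $\mathcal X$, and weight $1-\theta_Q$ on its local plan from $\mathcal Y$. Require the weighted totals of the two criteria to equal their values when every $\theta_Q$ is θ. These are two linear equations, so a basic solution has at most two fractional weights. Rounding them loses at most 2u ≤ εk/4 in each total. Theorem 1(b) completes the plan. □

## 4. Extensions for the Inverse Polsby-Popper and Schwartzberg Scores

A few bad districts can dominate the average inverse score, so the bound $c/t^4$ is too weak for this objective. We obtain a bound that does not depend on ε under one more assumption.

**Assumption A.** Every axis-parallel square of area ρ in the chart has population at least 1.

This permits uninhabited blocks but excludes large deserts.

### 4.1. Completing a Plan from Scraps

**Lemma 2.** *Under Assumption A, if k ≥ ρ, every τ-compact district of a plan has perimeter at most $h=C\rho^{3/2}/\tau$.*

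*Proof.* Let the district have perimeter P and area A. Each of its holes contains another district, so it has area at least c/ρ and perimeter at least $c/\sqrt\rho$. The boundary therefore has $O(1+\sqrt\rho P)$ components.

Divide the chart into equal squares of area between ρ and 4ρ. The district contains at most two of them, and its boundary meets $O(1+\sqrt\rho P)$ of them. Hence $c\tau P^2\le A\le C\rho(1+\sqrt\rho P)$, which gives the bound. □

A *B-scrap* is a region with population at least 3 and perimeter at most B, where B ≥ 1.

**Lemma 3.** *Suppose that Ω is partitioned into regions of population at least 1/2. Let Z be a connected union of some of them, all B-scraps. If μ(Z) is a multiple of p ∈ [1/2, 2], then Z can be partitioned into regions of population p and inverse score $(2\rho B)^{O(1)}$.*

*Proof.* Every region of the partition has area at least c/ρ. So each scrap has O(ρB²) holes and O(ρB²) adjacent scraps.

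Root a spanning tree of the adjacency graph of the scraps. For a scrap S, let $r_S\in[0,p)$ be the population of its subtree modulo p. This is zero at the root. If $r_S>0$, use Lemma 1 to cut from S a simple polygon S′ of population $r_S$. Choose it to meet ∂S only in a short segment, interior to an edge shared with the parent. If $r_S=0$, let S′ be empty.

Let $Z_S$ be the union of S ∖ S′ and the pieces T′ cut from the children T of S. These sets partition Z. Each is connected, because S ∖ S′ still borders all the edges shared with children. Its population is a positive multiple of p.

Removing or attaching a disk along one boundary segment creates no holes, so $Z_S$ has O(ρB²) holes. Its perimeter is $(2\rho B)^{O(1)}$ by Lemma 1. A second use of Lemma 1 divides $Z_S$ into regions of population p and perimeter $(2\rho B)^{O(1)}$. Each has area at least c/ρ. □

### 4.2. Windows

Take $h\ge2\sqrt\rho$ as in Lemma 2, and fix an integer w ≥ 3 with k ≥ (wh)². Divide the chart into equal square *windows*, each made of w × w square *tiles* of side between h and 2h. By Assumption A, each tile has population at least 4. The *frame* of a window consists of the tiles along its boundary.

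Let $B=C\rho h^3$ for a sufficiently large C. A *draft* is a partition of a window into districts and B-scraps, such that the union of the scraps is connected and includes all points of the window sufficiently close to its boundary.

**Theorem 3.** *Under Assumption A, there is a number $F=(2\rho/\tau)^{O(1)}$, independent of w and k, such that:*

*(a) Every τ-compact plan induces a draft in each window. The districts of these drafts belong to the plan, and they include all but O(ρk/w) of its districts.*

*(b) For any choice of one draft per window whose districts form a balanced family, that family extends to a plan. Every added district has inverse score at most F.*

*Proof.* (a) Keep the districts that do not overlap a frame. For any other district, remove the frames and call the remaining components *fragments*. Since the district is connected, each fragment is adjacent to a frame tile of its window. Attach it to one such tile.

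A tile with its fragments is connected and has population at least 4. The districts that contribute to it lie within distance h of the tile, so there are O(ρh²) of them. Its boundary lies on their boundaries and on nearby tile edges, so its perimeter is at most B − 1. These scraps contain the frame, and hence we have a draft.

Every discarded district lies within distance 3h of a window boundary. The land that close to one window boundary has population O(ρwh²), and there are at most k/(wh)² windows.

(b) The scraps of all windows have a connected union. Apply Lemma 3 with p = (k − M)/(k − k′). □

### 4.3. Far from Optimal Implies Locally Improvable

Fix λ ≥ 0. Let the *cost* of a district be its inverse score, plus λ if it is not majority-minority. The cost of a family of districts is the sum of their costs.

**Corollary 2.** *Let L = U = 1 and let Assumption A hold. Suppose that $\mathcal X$ and $\mathcal Y$ are τ-compact plans with $\mathrm{cost}(\mathcal X)>\mathrm{cost}(\mathcal Y)+\varepsilon k$. Then the cost of $\mathcal X$ can be lowered by redrawing at most $(2\rho/\tau)^{O(1)}(1+\lambda)^2/\varepsilon^2$ districts. The redrawn districts need not be τ-compact.*

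*Proof.* Enlarge F so that it also covers Lemma 3 for 2B-scraps, and take $w=\lceil C\rho(F+\lambda)/\varepsilon\rceil$. If k < (wh)², redraw the entire plan. Otherwise, let $\mathcal X_W$ be the set of districts of $\mathcal X$ that overlap window W. It has O(ρw²h²) members.

Redraw their union as follows. Inside W, use the draft induced by $\mathcal Y$. For each $D\in\mathcal X_W$, attach every component of D ∖ W to the scrap of an adjacent frame tile. This produces 2B-scraps whose total population is an integer of size O(ρwh²). Lemma 3 divides them into districts.

If this lowers the cost for no window, then for every W,

$$\mathrm{cost}(\mathcal X_W)\le\mathrm{cost}(\text{districts of }\mathcal Y\text{ kept in }W)+O(\rho wh^2)(F+\lambda).$$

Costs are nonnegative, and each district of $\mathcal X$ belongs to some $\mathcal X_W$. Summing over the windows gives $\mathrm{cost}(\mathcal X)\le\mathrm{cost}(\mathcal Y)+\varepsilon k$, a contradiction. □

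## 5. The Approximation Schemes

The input is a chart and a *map*, which partitions Ω into n regions called units. Each unit has integer head counts, spread uniformly over it. A district or plan is *whole-unit* if it splits no unit.

We count arithmetic operations, comparisons, square roots, and uniform random draws on real numbers. We write "poly" for a polynomial in the size of the input, ρ, k, and the state's head count. The completions in Theorems 1(b) and 3(b) take poly time. They use overlays, triangulations, and sweeps by parallel lines, and population is piecewise quadratic during each sweep.

Both schemes combine local solutions by the same dynamic program. Each zone or window has a list of candidates. A candidate has a total score and a triple, which consists of its number of districts, their population, and its contribution to m. Process the zones or windows one at a time, and store the best total score for each cumulative triple. Then complete the stored solution for each final triple that satisfies (1), and output these plans.

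### 5.1. Competing with Whole-Unit Plans

Finding any whole-unit plan is NP-hard on planar graphs, even with three units per district (Dyer and Frieze 1985). We allow the districts added during completion to split units. Population balance, contiguity, and the majority threshold are not relaxed.

**Theorem 4.** *Suppose that n ≤ qk and ε ≤ τ.*

*(a) A randomized algorithm runs in time $(2\rho)^{O(q/\varepsilon^5)}\cdot\mathrm{poly}$ and outputs a list of plans. With probability at least 0.99, for every whole-unit plan $\mathcal X$, the list contains a plan $\mathcal Y$ with*

$$\mathrm{PP}(\mathcal Y)\ge\mathrm{PP}(\mathcal X)-\varepsilon\qquad\text{and}\qquad m(\mathcal Y)\ge m(\mathcal X)-\varepsilon k.$$

*If $\mathcal X$ is τ-compact, then $\mathcal Y$ can be chosen so that all but εk of its districts are whole-unit and τ-compact, and the others have score at least $c(\varepsilon^5/\log2\rho)^4$.*

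*(b) Under Assumption A, a deterministic algorithm runs in time f(q, ρ, ε, K)·poly, for a computable function f, and outputs a list of plans. For every τ-compact whole-unit plan $\mathcal X$, the list contains a plan $\mathcal Y$ with $m(\mathcal Y)\ge m(\mathcal X)-\varepsilon k$ whose average inverse score is at most 1 + ε times that of $\mathcal X$. The same holds for the Schwartzberg score.*

For fixed q and ε, the time in (a) is polynomial in ρ. This is where the logarithm in Theorem 1 is needed.

*Proof.* (a) Apply Theorem 1 with both parameters equal to δ = ε/5, so that $t=O(\varepsilon^{-5}\log2\rho)$. Suppose first that k > t.

Use the empty local plan in every zone that contains more than qu/δ units. There are at most δk/u such zones, and they contain at most 2δk districts.

Every other zone contains N ≤ qt units. For each subset of these units, each number of districts, and each contribution to m, compute the best total score of a partition of the subset into whole-unit districts. Removing one district at a time gives a recursion that takes time $3^N\cdot\mathrm{poly}$. Whether the partition is a local plan depends only on the subset, and this is easily checked. These local plans are the candidates.

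Fix $\mathcal X$. By Markov's inequality, with probability at least 1/2 its local plans omit at most 2δk + 2δk districts of score at least δ. The other omitted districts have total score at most δk. The triple of these local plans satisfies (1). The dynamic program stores a solution with the same triple and at least the same score, and its completion is the required plan.

It suffices to succeed for one best plan per value of m, so O(log 2k) repetitions give the stated probability.

For the last assertion, run the algorithm again and admit only τ-compact districts. The triple records the number of districts, so at most εk are added. Theorem 1(b) bounds their scores. If k ≤ t, apply the subset recursion to all n ≤ qt units.

(b) Choose w so that Theorem 3(a) discards at most εk/(2F) districts. If k < (wh)², enumerate all whole-unit plans.

Otherwise, call a window crowded if its h-neighborhood contains more than $N_0$ units. There are $O(qk/N_0)$ crowded windows. For a suitable $N_0$, depending only on the parameters, they contain at most εk/(2F) districts. In these windows, use the draft in which every tile is a scrap.

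In each other window, enumerate all families of disjoint whole-unit districts of perimeter at most h that overlap the window and together cover it. The proof of Theorem 3(a) turns each family into a candidate draft.

Run the dynamic program, now minimizing the total inverse or Schwartzberg score. For the triple induced by $\mathcal X$, completion adds at most εk/F districts. Each has inverse and Schwartzberg score at most F, so the average rises by at most ε. Both scores are always at least 1, so this is a factor of at most 1 + ε. □

### 5.2. Competing with All Plans

We now drop the bound on the number of units, and compete with districts of arbitrary polygonal complexity. A *relaxed plan* has district populations in [L − ε, U + ε]. Let $m_\varepsilon$ count its districts that have score at least τ − ε and margin greater than −ε.

**Theorem 5.** *Let the state be a square and let ε < τ. Each algorithm below runs in time f(ρ, ε)·poly, for a computable function f, and outputs a list of relaxed plans.*

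*(a) There is a randomized algorithm such that, with probability at least 0.99, every plan $\mathcal X$ has a listed $\mathcal Y$ with $\mathrm{PP}(\mathcal Y)\ge\mathrm{PP}(\mathcal X)-\varepsilon$ and $m_\varepsilon(\mathcal Y)\ge m(\mathcal X)-\varepsilon k$.*

*(b) Under Assumption A, there is a deterministic algorithm such that every τ-compact plan $\mathcal X$ has a listed $\mathcal Y$ with $m_\varepsilon(\mathcal Y)\ge m(\mathcal X)-\varepsilon k$ whose average inverse score is at most 1 + ε times that of $\mathcal X$. The same holds for the Schwartzberg score.*

The candidates come from a finite catalog that does not depend on the map.

**Lemma 4.** *Given N, ℓ, and γ > 0, one can compute a finite catalog of partitions of the unit square with the following property. Every partition into at most N regions of total perimeter at most ℓ is carried to a catalog member by a homeomorphism that preserves each side. Each region differs from its image by a set of area at most γ, and gains at most γ in perimeter. The perimeter bound remains valid after stretching an axis by any factor in [1/2, 2].*

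*Proof.* Let G be the graph formed by the boundaries inside the square. By Euler's formula, it has O(N) edges once vertices of degree two are suppressed, with closed loops counted as edges.

*Bounding the number of segments.* Choose one vertical line at random from each vertical strip of width δ, and do the same horizontally. Some such choice avoids the vertices of G and crosses G only O(ℓ/δ) times. We redraw G within each rectangle of this grid.

Join the ends of G on the boundary of the rectangle, by very short segments, to distinct points on a strictly convex curve just inside it. Preserve their cyclic order. The ends of different components within the rectangle do not interleave, so their points have disjoint convex hulls.

Replace each component that is a simple arc by the chord between its two points. Every other component contains a branch vertex or a loop. Over all rectangles, there are O(N) such components, with O(N) ends. Replace each by a tiny polygonal copy, in or next to its hull, joined to its points by straight segments. A component without ends is copied into the appropriate face.

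The new drawing has the same topology as the old one relative to the boundary of the rectangle. Its total number of segments is at most a computable number s = s(N, ℓ, δ).

Chords remain shortest after stretching an axis, so each region gains only O(Nδ) in perimeter. Only the O(ℓ/δ + N) rectangles met by G change, and their total area is O(ℓδ + Nδ²). Choose δ to make both errors at most γ/2.

*Making the list finite.* Triangulate the new drawing. Record the abstract triangulation, the region of each triangle, and the order of the vertices on each side of the square. Also record, for each vertex, a point of a fine grid at distance less than δ′. There are finitely many records.

A placement of the vertices realizes a record if it respects these distances and orders and gives every triangle positive orientation. The existence of such a placement is decidable (Tarski 1951). The inequalities are strict, so a realizable record has a rational realization. Put one in the catalog.

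Two realizations of the same record are related by a piecewise linear homeomorphism that moves points by at most 2δ′. It changes regions and perimeters by O(sδ′), which is at most γ/2 for small δ′. □

*Proof of Theorem 5.* In this proof, "bounded" means bounded by a computable function of ρ and ε.

(a) Apply Theorem 1 with both parameters equal to δ = ε/20, and suppose that k > t. Use the empty local plan in zones of area greater than u/δ. There are at most δk/u of them, and they contain at most 2δk districts.

In any other zone, take the δ-compact districts of the local plan induced by $\mathcal X$, together with the components of their complement. One component contains the land left free by the local plan. Each other component, which we call a *pocket*, is a union of districts of the local plan. Label it with their number.

This partition has boundedly many regions and bounded total perimeter, so Lemma 4 replaces it by a catalog member. The zone has bounded area, densities are at most ρ, and districts have area at least 1/(2ρ). By choosing γ small, we can therefore make the changes in populations and margins, and the losses in scores, as small as we like.

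The algorithm tries every catalog member with every labeling. It divides each pocket into parts of equal population by Lemma 1, and credits these parts with no score and no contribution to $m_\varepsilon$. The results that are local plans for the relaxed bounds are the candidates.

It remains to handle (1). In the dynamic program, round each candidate's population to a multiple of a small step. Reserved runs hold at least a u/(2t) fraction of the population. Hence any solution coming from a plan leaves at least uk/(4t) districts to the completion. There are O(k) zones.

So if γ and the step are small enough, the catalog error and the rounding error each change p = (k − M)/(k − k′) by at most ε/4. Accept the final triples that leave at least uk/(4t) districts and whose rounded p lies in [L − ε/2, U + ε/2]. Every accepted triple is balanced for the relaxed bounds, and the triple derived from $\mathcal X$ is accepted.

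The loss estimate and the repetitions are as in Theorem 4(a). For each value of m, use a plan whose score is within δ of the supremum. If k ≤ t, apply the catalog to the whole square and treat every complementary component as a pocket.

(b) Choose w so that Theorem 3(a) discards at most εk/(2F) districts. Each induced draft has boundedly many regions and bounded total perimeter. Its scraps have population at least 4 and perimeter at most B − 1. For small γ, its image in the catalog is therefore a draft for the relaxed bounds, and the inverse and Schwartzberg scores of its districts rise by at most ε/2.

Use all labeled catalog members that are drafts as candidates. The frames hold population at least 4 per window, so the rounding argument from (a) applies. Completion by Theorem 3(b) adds at most ε/2 to the average. If k < (wh)², apply the catalog to the whole square. □

## 6. Conclusion and Future Work

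Up to an additive ε, the tradeoff between the average Polsby-Popper score and compact majority-minority districts is determined by subproblems whose size is logarithmic in the density ratio and independent of the number of districts. Districts can be carved independently in suitable zones, and the remaining land can be completed whenever the counting test (1) holds. This gives a guarantee for a variant of the carve-and-complete strategy of Belotti et al. (2025), and it yields approximation schemes in the two settings of Section 5.

Several questions remain. We do not know whether Assumption A, or the restriction to τ-compact competitors, can be removed for the inverse score. Our loss of εk majority-minority districts is additive, which is weak when few such districts are possible. It would also be useful to find conditions on a map under which completion need not split units. Finally, our zones are sized for the worst case. Experiments could test whether much smaller zones, solved by MISOCP, already capture the frontier on real maps.
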